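# Maximum risk of likelihood-tuned shrinkage with singular priors, and minimaxity on large lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $m$-variate normal mean, with known covariance matrix, is estimated under a Gaussian prior with a singular precision matrix. The prior variance is either estimated by restricted maximum likelihood (REML) or given a flat hyperprior. We ask how large the frequentist risk can be under the invariant quadratic loss, for which the raw data have risk $m$. For every precision matrix, we express the maximum risk of the REML estimator as an explicit function of the eigenvalues, with an error at most of the order of its $3/4$ power. With equal sampling variances and first- or second-difference priors, the maximum risk of both estimators is asymptotically about $2.11m$ or $4.11m$.

We then consider finite-range, translation-invariant pairwise-difference priors in which no direction carries more than half of the weight, on connected lattice regions with $o(m)$ boundary sites and equal sampling variances. For all sufficiently large $m$, the REML estimator is exactly minimax if and only if the neighbourhood graph of the lattice has an odd cycle. In that case the hierarchical Bayes estimator is minimax too. With four nearest neighbours in the plane, the maximum risk of the REML estimator is $m+\{1+o(1)\}P^2/(4m)$, where $P$ is the perimeter of the region.

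*Keywords:* Fay–Herriot model, intrinsic autoregression, marginal likelihood, minimaxity, smoothness prior

*2010 MSC:* 62C12, 62C20, 62J07

## 1. Introduction

It has been known since Stein [15] and James and Stein [9] that shrinkage improves uniformly on the usual estimator of three or more normal means. Efron and Morris [6] developed the empirical Bayes view of this fact and, for unequal variances, estimated the prior variance from the marginal likelihood. That recipe is now routine. It appears as REML in the small area model of Fay and Herriot [7] (see Datta and Lahiri [4]), and as the likelihood choice of a smoothing parameter in Wahba [18] and Yanagimoto and Yanagimoto [19]. Its fully Bayesian counterpart is used with the spatial priors of Besag, Green, Higdon and Mengersen [1].

Nakada, Kubokawa, Ghosh and Karmakar [12] treated these models together, as Gaussian priors with singular precision matrices. They gave conditions for minimaxity for moment-type estimators of the prior variance and for a family of hyperpriors. For REML they obtained second-order dominance in the risk averaged over the random effects. This leaves a natural question. *When the mean is fixed and arbitrary, how much worse than the raw data can the likelihood-tuned smoother be, and for which singular priors is it never worse?*

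Several earlier results bear on this question. Shinozaki and Chang [13] studied minimaxity and non-minimaxity of empirical Bayes estimators with unequal variances. Tan [17] illustrated numerically that likelihood tuning can fail to be minimax. Ju, Wahlberg and Hjalmarsson [10] computed its excess risk in fixed dimension as the noise vanishes, and found that the excess can be positive. Efron [5] compared likelihood tuning with tuning by unbiased risk estimation, for which Kneip [11] proved an oracle inequality. Sniekers and van der Vaart [14] derived contraction rates for both methods. We know of no earlier formula for the maximum risk of likelihood tuning over all means, and of no proof of its exact minimaxity under an intrinsic autoregression on a lattice. One obstacle is that the likelihood can have several local maxima. The REML estimate can then jump, and Stein's identity does not apply to it globally.

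Our findings are of three kinds. First, we determine the maximum risk to leading order for every precision matrix. Second, under a nearly necessary condition on the limiting spectrum, we give a necessary and sufficient condition for exact minimaxity of REML in all sufficiently large dimensions. Third, we evaluate these results for standard priors. With equal variances, serial smoothing can more than double the risk. On large connected regions with small boundary, spatial smoothing with six or eight neighbours always reduces the risk, while REML with four neighbours narrowly fails to do so.

Section 2 introduces the estimators and two risk identities. Section 3 gives the general results, and Section 4 applies them to smoothing and small area estimation. Section 5 has concluding remarks. The proofs are collected in the Appendix.

## 2. Likelihood-Based Estimation for Singular Priors

### 2.1. The REML and hierarchical Bayes estimators

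We use the canonical form of [12]. Let $y\sim\mathcal N_m(\theta,\Sigma)$, where $\Sigma$ is known and positive definite, and let
$$R(\theta,\hat\theta)=E[(\hat\theta-\theta)^\top\Sigma^{-1}(\hat\theta-\theta)].$$
An estimator is minimax if and only if its risk never exceeds $m$. We say that it *strictly dominates* $y$ if its risk is below $m$ at every $\theta$.

The prior density is proportional to $\tau^{-r}\exp\{-\theta^\top C\theta/(2\tau^2)\}$, where $C$ is non-negative definite of rank $r\ge1$. Write $\Sigma^{1/2}C\Sigma^{1/2}=H\Lambda^{-1}H^\top$, with $H^\top H=I_r$, $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$ and $\lambda_1\ge\dots\ge\lambda_r$. Put
$$z=H^\top\Sigma^{-1/2}y,\qquad \eta=H^\top\Sigma^{-1/2}\theta,\qquad \xi=z-\eta\sim\mathcal N_r(0,I_r),$$
$$\gamma_i=\lambda_r/\lambda_i,\qquad \kappa=\sum_{i=1}^r\gamma_i,\qquad d=r+4-2\kappa .$$

In terms of $u=1/(1+\tau^2\lambda_r)\in(0,1]$, the shrinkage factors are
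$$b_i(u)=\frac1{1+\tau^2\lambda_i}=b(u,\gamma_i),\qquad b(u,\gamma)=\frac{\gamma u}{1-u+\gamma u}.$$
The Bayes estimator is $\hat\theta(u)=y-\Sigma^{1/2}H\,\mathrm{diag}\{b_i(u)\}z$. Up to a constant, minus twice the marginal log-likelihood is
$$L(u)=\sum_{i=1}^r\{b_i(u)z_i^2-\log b_i(u)\}.$$

Let $\hat u$ be the largest global minimizer of $L$. The REML estimator is $\hat\theta^{\rm RE}=\hat\theta(\hat u)$. For $r\ge3$, the flat prior on $\tau^2$ gives the posterior $\Pi(du)\propto u^{-2}e^{-L(u)/2}du$ and the estimator $\hat\theta^{\rm HB}=E_\Pi[\hat\theta(u)]$.

### 2.2. Two risk identities

Define
$$J(u)=\sum b_i(u)\eta_i^2,\qquad G(u)=\sum b_i(u)\eta_i\xi_i,\qquad N(u)=\sum b_i(u)(\xi_i^2-1).$$

**Proposition 1.** *For every $\theta$,*
$$R(\theta,\hat\theta^{\rm RE})=m-r+E[J(\hat u)-N(\hat u)].$$
*If $r\ge3$, then also*
$$R(\theta,\hat\theta^{\rm HB})=m-r+2+E\,E_\Pi[J(u)+G(u)].$$

The first identity needs no continuity of $\hat u$. The main term $J$ in both identities is also the signal part of $L$, so the risk can be bounded by comparing values of the likelihood.

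## 3. Maximum Risk and Conditions for Minimaxity

For a probability measure $\rho$ on $(0,1]$ with $\int\log(1/\gamma)\,d\rho<\infty$, define
$$\phi_\rho(u)=\int\{b(u,\gamma)-1-\log b(u,\gamma)\}\,d\rho(\gamma),$$
$$h_\rho(u)=\inf_{0<v<u}\frac{\phi_\rho(v)-\phi_\rho(u)}{1-v/u},\qquad \mu(\rho)=\sup_{0<u\le1}h_\rho(u).$$
Letting $v\uparrow u$ shows that, for $u<1$,
$$h_\rho(u)\le\psi_\rho(u):=-u\phi_\rho'(u)=\int\frac{1-u}{(1-u+\gamma u)^2}\,d\rho(\gamma). \tag{1}$$
Let $\rho_r$ be the empirical distribution of $\gamma_1,\dots,\gamma_r$, and put $M=r\mu(\rho_r)$.

**Proposition 2.** *There is a universal constant $K$ such that the following hold for all $\Sigma$ and $C$.*

(i) *$r\le M\le2\sum\log(2/\gamma_i)$. If $\gamma_1<1/2$, then also $M\ge\frac14(1-\gamma_1)\log(1/\gamma_1-1)$.*

(ii) *The REML estimator satisfies*
$$\Big|\sup_\theta R(\theta,\hat\theta^{\rm RE})-(m-r)-M\Big|\le KM^{3/4}.$$

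(iii) *If $r\ge16$, the same bound holds for $\hat\theta^{\rm HB}$ with right side $K\{M^{3/4}+(M\ell)^{1/2}+\ell\}$, where $\ell=\log(\lambda_1/\lambda_r)$.*

*Parts* (ii) *and* (iii) *remain true when the supremum is restricted to means with $\eta_1=\dots=\eta_{r-1}=0$.*

To leading order, therefore, a least favourable mean lies in the single direction that the prior penalizes most.

For a sequence of problems we use the following conditions.

**(A1)** $r\to\infty$, $\rho_r$ converges weakly to a probability measure $\rho$ on $(0,1]$, and $\int\log(1/\gamma)\,d\rho_r\to\int\log(1/\gamma)\,d\rho<\infty$.

**(A2)** For some $\epsilon_0>0$, $h_\rho(u)\le1-\epsilon_0u^2$ on $(0,1]$.

Condition (A1) allows $\lambda_1/\lambda_r\to\infty$. By (1), and by the mean value theorem at $u=1$, condition (A2) holds whenever $\psi_\rho(u)\le1-\epsilon_0u^2$ on $(0,1)$.

**Proposition 3.** *Under* (A1), *$\{\sup_\theta R(\theta,\hat\theta)-(m-r)\}/r\to\mu(\rho)$ for both $\hat\theta^{\rm RE}$ and $\hat\theta^{\rm HB}$.*

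Minimaxity along the sequence thus requires $h_\rho\le1$, so (A2) is close to necessary. The next result concerns exact minimaxity, with no remainder term. Write $\bar\gamma=\int\gamma\,d\rho$.

**Proposition 4.** *Assume* (A1) *and* (A2). *Then $\bar\gamma\ge1/2$, and the following hold.*

(i) *For all sufficiently large $r$, $\hat\theta^{\rm RE}$ is minimax if and only if*
$$\sum_{i=1}^r\frac{\lambda_r}{\lambda_i}\ge\frac r2+2, \tag{2}$$
*that is, $d\le 0$. In that case it strictly dominates $y$.*

(ii) *If $d>0$ along the sequence, then $\bar\gamma=1/2$, the number $\omega=1/4-3\,\mathrm{Var}_\rho(\gamma)$ is positive, and*
$$\sup_\theta R(\theta,\hat\theta^{\rm RE})=m+\{1+o(1)\}\frac{d^2}{4\omega r}.$$

(iii) *If $\bar\gamma>1/2$, both $\hat\theta^{\rm RE}$ and $\hat\theta^{\rm HB}$ strictly dominate $y$ for all sufficiently large $r$.*

**Remark 1.** Inequality (2) is the condition found in [12, Proposition 2] for the Fay–Herriot moment estimator, which solves $\sum b_iz_i^2=r$. For REML it is not sufficient on its own. Fix $r\ge6$, take $\gamma_2=\dots=\gamma_r=1$, and let $\gamma_1\to0$. Then (2) holds, while the maximum risk tends to infinity by Proposition 2.

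**Remark 2.** The flat prior is the case $a=1/2$, $\tau_0=0$ of the hyperprior in [12]. The sufficient conditions of their Proposition 5 cover this case only if $\lambda_1/\lambda_r<3/2$. Part (iii) allows this ratio to be unbounded.

## 4. Smoothing and Small Area Estimation

### 4.1. Serial smoothing

Let $\Sigma=\sigma^2I_m$, and let $\theta^\top C\theta$ be the sum of squared $k$th differences of $\theta_1,\dots,\theta_m$, with $k$ fixed. The case $k=2$ is Example 2 of [12].

**Proposition 5.** *For both estimators,*
$$\frac1m\sup_\theta R(\theta,\hat\theta)\to\mathcal R_k=\inf_{0<v<1}\frac{\phi_\rho(v)}{1-v},$$
*where $\rho$ is the law of $\sin^{2k}U$ for a uniform angle $U$. In particular,*
$$\mathcal R_1=\min_{t>0}\,(2t-\tanh t)\coth^2t\approx2.11,$$
$$\mathcal R_2=\min_{t>0}\,\Big(2t-\frac{\tanh t}{2-\tanh^2t}\Big)(2\coth^2t-1)^2\approx4.11 .$$

The two minima occur near $t=0.88$ and $t=1.95$.

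**Remark 3.** The proof of [12, Proposition 2] bounds the risk of the moment-tuned estimator by $m+\max(d,0)$. This is below $m+4$ for $k=1$ and below $1.25m+4$ for $k=2$. In the model-averaged comparison of [12, Remark 3], REML has the less restrictive dominance condition. In maximum risk, for these two priors, it is much worse than the moment method.

### 4.2. Spatial smoothing

Let $w\ge0$ be a nonzero, even, finitely supported function on $\mathbb Z^n\setminus\{0\}$. Sites $i$ and $j$ are neighbours if $w(i-j)>0$. On a region $\mathcal V$ of $m$ sites, let
$$\theta^\top C\theta=\frac12\sum_{i,j\in\mathcal V}w(i-j)(\theta_i-\theta_j)^2,\qquad \Sigma=\mathrm{diag}(D_i).$$
We keep $w$ fixed, let $m\to\infty$, and assume the following.

**(B1)** No line through the origin carries more than half of the total weight $\bar w=\sum_ew(e)$.

**(B2)** $\mathcal V$ is connected, and only $o(m)$ of its sites have a neighbour outside $\mathcal V$.

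Put $f(x)=\sum_ew(e)(1-\cos e^\top x)$ and $\alpha=2\bar w/\max f$.

**Proposition 6.** *Assume* (B1) *and* (B2).

(i) *Suppose that the neighbourhood graph on $\mathbb Z^n$ has an odd cycle. Then $\alpha>1$. If $\limsup(\max D_i/\min D_i)<\alpha$, both $\hat\theta^{\rm RE}$ and $\hat\theta^{\rm HB}$ strictly dominate $y$ for all sufficiently large $m$. This remains true when $C$ is replaced by*
$$C_X=C-CX(X^\top CX)^{-1}X^\top C,$$
*where $X$ has a fixed number $p$ of columns and $X^\top CX$ is non-singular.*

(ii) *Suppose that the graph has no odd cycle and the $D_i$ are equal. Then $\hat\theta^{\rm RE}$ fails to be minimax for all sufficiently large $m$, although its maximum risk is $m+o(m)$.*

(iii) *For the four nearest neighbours in $\mathbb Z^2$, with equal weights and equal $D_i$,*
$$\sup_\theta R(\theta,\hat\theta^{\rm RE})=m+\{1+o(1)\}\frac{P^2}{4m},$$
*where $P$ is the number of lattice edges leaving $\mathcal V$.*

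The matrix $C_X$ results from integrating the regression coefficients out of the spatial small area model in [12, Section 4]. Part (i) therefore covers the REML estimator of that model.

For square cells with eight equally weighted neighbours, $(\bar w,\max f)=(8,12)$. For hexagonal cells, $(\bar w,\max f)=(6,9)$. In both cases (B1) holds and $\alpha=4/3$. On a square region with equal variances, the maximum risk of REML is thus $m+4+o(1)$ with four neighbours. It is exactly $m$, for large $m$, once the diagonal neighbours are added.

### 4.3. The Fay–Herriot model

Let $\Sigma=\mathrm{diag}(D_i)$ and $C=I_m-X(X^\top X)^{-1}X^\top$, where $X$ has full column rank $p$, with $p$ fixed. Then $\hat\theta^{\rm RE}$ is the usual empirical best linear unbiased predictor based on REML.

**Proposition 7.** *Suppose that the $D_i$ lie in a fixed interval $[D_-,D_+]$ with $0<D_-<D_+$. Suppose also that their empirical distribution converges to a law that is stochastically at least as large as the uniform law on this interval. Then both estimators strictly dominate $y$ for all sufficiently large $m$.*

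The ratio $D_+/D_-$ may be arbitrarily large.

## 5. Concluding Remarks

The function $h_\rho$ determines the maximum risk of likelihood tuning to leading order. When it stays below one in the sense of (A2), exact minimaxity of REML in high dimensions is decided by the trace condition (2). For the lattices of Section 4.2, with equal variances, that condition reduces to the presence of an odd cycle.

Propositions 1 and 2 are finite-sample statements. The exact minimaxity results hold beyond a dimension that we have not made explicit, so they do not certify a particular small map. We have assumed throughout that $\Sigma$ is known and that the loss is the invariant one.

## A. Appendix

Put $q_i=1-\gamma_i$, $Q(u)=\sum b_iz_i^2$, $W(u)=\sum(1-q_iu)^{-1}$, $\Phi=r\phi_{\rho_r}$ and $L_0=L-\min L$. Direct calculation gives
$$\gamma_iu\le b_i\le\min\Big(u,\frac{\gamma_iu}{1-u}\Big),\qquad b_i'=\frac{\gamma_i}{(1-q_iu)^2},\qquad uL'=uQ'-W, \tag{3}$$
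and
$$L=r+\Phi+J+2G+N. \tag{4}$$
Both $b_i'$ and $b_i/u$ are nondecreasing in $u$. Decomposition (4) is the one used in [14]. The letters $K$ and $c$ denote positive constants whose values may change.

**Proof of Proposition 1.** The $m-r$ unshrunk coordinates contribute $m-r$ to the risk. For the others, we use
$$\{(1-b_i)z_i-\eta_i\}^2=b_i\eta_i^2+(1-b_i)\xi_i^2-b_i(1-b_i)z_i^2$$
and $u(1-u)L'=\sum(1-b_i)(b_iz_i^2-1)$. These give
$$\sum\{(1-b_i)z_i-\eta_i\}^2=J-N+(\|\xi\|^2-r)-u(1-u)L'. \tag{5}$$
The last term vanishes at $\hat u$, whether $\hat u$ is interior or equal to $1$. This proves the first identity.

Since $-u(1-u)L'=\tau^2\,dL/d\tau^2$, integration by parts in $\tau^2$ shows that its posterior mean is $2$ when $r\ge3$. The loss of $\hat\theta^{\rm HB}$ in these coordinates is the posterior mean of (5) minus $\sum z_i^2\mathrm{Var}_\Pi(b_i)$.

We have $\partial E_\Pi[b_i]/\partial z_i=-z_i\mathrm{Var}_\Pi(b_i)$. Stein's identity [16], applied to $z_iE_\Pi[b_i]$, therefore gives
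$$E\sum z_i^2\mathrm{Var}_\Pi(b_i)=-E\,E_\Pi[G+N].$$
The second identity follows. $\square$

We need four lemmas. The first is a simple form of the bounds for ordered processes in Kneip [11] and Cao and Golubev [3].

**Lemma 1.** *Let $N^*=\sup_u|N(u)|$ and, for $\delta>0$, let $G_\delta^*=\sup_u\{|G(u)|-\delta J(u)\}\ge0$. Then $EN^*\le3\sqrt r$ and $EG^*_\delta\le1/\delta$.*

*Proof.* Since $0\le b_1\le\dots\le b_r\le1$, the vector $(b_i)$ is a convex combination of the indicator vectors of $\{i\ge k\}$, $k=1,\dots,r+1$. Hence $N^*\le\max_k|\sum_{i\ge k}(\xi_i^2-1)|$, and Doob's inequality gives $E(N^*)^2\le8r$.

Likewise, $\pm G-\delta J\le\max_k\sum_{i\ge k}(\pm\eta_i\xi_i-\delta\eta_i^2)$. The exponential of $2\delta$ times this sum is a martingale of mean one as $k$ decreases. For each sign, the maximum therefore exceeds $t$ with probability at most $e^{-2\delta t}$. $\square$

Let $\bar E$ denote expectation with $u=\hat u$ for REML, and with $u$ drawn from $\Pi$ for the hierarchical Bayes estimator. Optimizing over $\delta$ in Lemma 1 gives $\bar E|G|\le2(\bar EJ)^{1/2}$. By Proposition 1, both estimators satisfy
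$$|R-(m-r)-\bar EJ|\le2+3\sqrt r+2(\bar EJ)^{1/2}. \tag{6}$$

**Lemma 2.** *If $r\ge16$, then $E_\Pi[L_0]\le4\log(7r/\gamma_1^2)$ for every $z$.*

*Proof.* We have $r\le W\le r/\gamma_1$ and $L'(\hat u)\le0$, so $\hat uQ'(\hat u)\le r/\gamma_1$. For $u\le u_*=\gamma_1\hat u/2$, (3) then gives $uL'\le-r/2$, and hence $L_0(u)\ge(r/2)\log(u_*/u)$. It follows that $\int_0^1u^{-2}e^{-L_0/4}du\le2/u_*$.

Also $uL'\ge-r/\gamma_1$, so $L_0\le1$ on $[\hat u/(1+\gamma_1/r),\hat u]$. Hence $\int_0^1u^{-2}e^{-L_0/2}du\ge e^{-1/2}\gamma_1/(r\hat u)$. Taking the ratio gives $E_\Pi e^{L_0/4}\le7r/\gamma_1^2$, and Jensen's inequality completes the proof. $\square$

**Lemma 3.** *For any $\rho$, $u\in(0,1]$ and $s>0$, there is $v\in(0,u]$ such that*
$$\phi_\rho(v)-\phi_\rho(u)\le s(1-v/u)\quad\text{and}\quad sv/u\le h_\rho(v).$$

*Proof.* The function $\phi_\rho$ is continuous and tends to infinity at $0$. Let $v$ minimize $\phi_\rho(t)+st/u$ over $(0,u]$. Comparison with $t=u$ gives the first inequality, and comparison with $t<v$ gives the second. $\square$

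**Lemma 4.** *Let $0<\epsilon<1$. If $0<v\le(1-\epsilon)u$ and $\Phi(v)-\Phi(u)\le s(1-v/u)$, then for all $\delta>0$,*
$$(1-4\delta/\epsilon)J(u)\le s+\{4G^*_\delta+2N^*+L_0(u)\}/\epsilon .$$

*Proof.* We have $J(v)\le(v/u)J(u)$ and $L(u)\le L(v)+L_0(u)$. By (4),
$$(1-v/u)J(u)\le\Phi(v)-\Phi(u)+4\delta J(u)+4G^*_\delta+2N^*+L_0(u).$$
Divide by $1-v/u\ge\epsilon$. $\square$

**Proof of Proposition 2.** For Part (i), note that $\phi_\rho(v)-\phi_\rho(u)=\int_v^u\psi_\rho(t)\,dt/t$. Since $\psi_\rho(t)\ge1-t$, we get $h_\rho(u)\ge1-u$, and so $M\ge r$. Taking $v=u/2$ and using $b_i(u)/b_i(u/2)\le2/\gamma_i$ gives the upper bound.

If $\gamma_1<1/2$, take $u=1-\gamma_1$. For $t\le u$ we have $r\psi_{\rho_r}(t)\ge\{1-b_1(t)\}^2/(1-t)\ge1/\{4(1-t)\}$. Hence
$$4\{\Phi(v)-\Phi(u)\}\ge\operatorname{logit}u-\operatorname{logit}v\ge(u-v)\operatorname{logit}u .$$
The last step is immediate for $v\le1/2$ and follows from convexity for $v>1/2$. This proves Part (i).

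For Parts (ii) and (iii), let $0<\epsilon\le1/2$. For each $u$, Lemma 3 with $s=\mu(\rho_r)/(1-\epsilon)$ supplies a point $v\le(1-\epsilon)u$. Lemma 4 with $\delta=\epsilon^2/4$ then gives, for all $u$ and $\eta$,
$$(1-\epsilon)J(u)\le\frac M{1-\epsilon}+\frac{4G^*_\delta+2N^*+L_0(u)}\epsilon . \tag{7}$$

For the lower bound, choose $u_0$ with $M_0=rh_{\rho_r}(u_0)\ge M-1/2$. Let $\eta=(0,\dots,0,\sqrt s)^\top$ with $s=(1-\epsilon)M_0/u_0$. Then $J(u)=su$ and $G(u)=u\sqrt s\,\xi_r$. For $u<u_0$, (4) gives
$$L_0(u)\ge L(u)-L(u_0)\ge\epsilon M_0(1-u/u_0)-2\sqrt M|\xi_r|-2N^*.$$
Consequently
$$J(u)\ge(1-\epsilon)\big[M_0-\{L_0(u)+2\sqrt M|\xi_r|+2N^*\}/\epsilon\big], \tag{8}$$
and this also holds trivially for $u\ge u_0$.

Take expectations in (7) and (8), using Lemmas 1 and 2 and $M\ge r$. We obtain
$$\Big|\sup_\eta\bar EJ-M\Big|\le K\{\epsilon M+\epsilon^{-3}+(\sqrt M+\ell)/\epsilon\}.$$
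For REML, $\ell$ may be replaced by $0$, because $L_0(\hat u)=0$. Choose $\epsilon=\frac12\min\{1,M^{-1/4}+(\ell/M)^{1/2}\}$ and apply (6). The final assertion holds because (8) uses a mean of the stated form. $\square$

**Proof of Proposition 3.** Write
$$\phi_\rho(u)+\log u+1=\int b(u,\gamma)\,d\rho+\int\log\frac{1-u+\gamma u}\gamma\,d\rho .$$
Each integral is monotone and continuous on $[0,1]$. Under (A1), the corresponding integrals for $\rho_r$ converge pointwise, and hence uniformly. Thus
$$\|\phi_{\rho_r}-\phi_\rho\|_\infty\to0. \tag{9}$$

For any two measures $\rho,\rho'$, Lemma 3 with $s=\mu(\rho)/(1-\epsilon)$ gives
$$\mu(\rho')\le\mu(\rho)/(1-\epsilon)+2\|\phi_\rho-\phi_{\rho'}\|_\infty/\epsilon .$$
Using this in both directions yields $M/r\to\mu(\rho)$. Finally, (A1) makes $\log(1/\gamma)$ uniformly integrable under $\rho_r$, so $\ell=o(r)$. Proposition 2 now applies. $\square$

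**Proof of Proposition 4.** The function $\psi_\rho(t)/t$ is nonincreasing on $(0,1/2]$, so $h_\rho=\psi_\rho$ there. Expanding (1),
$$\psi_\rho(u)=1+(1-2\bar\gamma)u-\omega u^2+O(u^3),\qquad \omega=\int(1-\gamma)(3\gamma-1)\,d\rho .$$
By (A2), either $\bar\gamma>1/2$, or $\bar\gamma=1/2$ and $\omega\ge\epsilon_0$. In the latter case $\omega=1/4-3\mathrm{Var}_\rho(\gamma)$. Define $\omega_r$ by the same integral with $\rho_r$. Then $\omega_r\to\omega$ and $d/r\to1-2\bar\gamma$.

Put $S=\sum\gamma_i\eta_i^2$, $T=\sum\gamma_iz_i^2$ and $\Delta=R-m$. We treat $S\le Br$ and $S>Br$ separately, where $B$ is a large constant.

*Step 1: both estimators, $S\le Br$.* Let $u_0=1/(2B+1)$. For $u\le u_0$, (3) gives $J(u)\le r/2$.

Fix $\epsilon\in(0,1/2)$ with $(1-\epsilon)^2(1+\epsilon_0u_0^2)\ge1$. For $u>u_0$, apply Lemma 3 to $\rho$ with $s=1-\epsilon$. By (A2), the resulting $v$ satisfies $(1-\epsilon)v/u\le1-\epsilon_0v^2$, which forces $v\le(1-\epsilon)u$. By (9), for large $r$ and all such $u$,
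$$\Phi(v)-\Phi(u)\le r(1-\epsilon/2)(1-v/u).$$

Use Lemma 4 with $\delta=r^{-1/2}$, together with Lemmas 1 and 2 and $\ell=o(r)$. This gives $\bar EJ\le\{1-\epsilon/2+o(1)\}r$, uniformly over $S\le Br$. By (6), for each fixed $B$ and all large $r$, we have $\Delta\le-\epsilon r/4$ on this set.

*Step 2: REML, $S>Br$.* From now on the constants $K$, and those in $O(\cdot)$, do not depend on $B$, $r$ or $\eta$. By (3) and (A1),
$$uT\le L(u)\le\frac{uT}{1-u}+r\log\frac1u+Kr. \tag{10}$$
Comparing $u\ge1/2$ with $u=1/4$, we find $K_0\ge8$ such that $\hat u<1/2$ whenever $T>K_0r$. On $(0,1/2]$,
$$u^2L''=u^2Q''+r-\sum\frac{q_i^2u^2}{(1-q_iu)^2}>0,\qquad 0\le Q''\le4Q', \tag{11}$$
and $u^2L''\ge8r/9$ on $(0,1/4]$. On $\{T>K_0r\}$, therefore, $\hat u$ is a smooth function of $z$ that solves $uQ'=W$. This equation implies
$$(1-\hat u)^2r\le\hat uT\le r/(1-\hat u), \tag{12}$$
and in particular $\hat u\le1/4$.

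Let $g_i=b_i(\hat u)z_i$. On $\{T>K_0r\}$ we have $\partial\hat u/\partial z_i=-2b_i'z_i/L''$. Hence
$$\hat\Delta:=\|g\|^2-2\operatorname{div}g=\sum b_i^2z_i^2-2\sum b_i+\frac{4\sum(b_i')^2z_i^2}{L''}.$$
By (3) and (11), the last term equals $\zeta\sum b_i^2z_i^2$, where $0<\zeta=(4/r)\{1+O(\hat u)\}$. Since $b_i^2=u^2\gamma_ib_i'$, the likelihood equation gives
$$\sum b_i^2z_i^2=\hat uW-\hat u^2Y,\qquad Y=\sum q_ib_i'z_i^2.$$
Moreover, $uW-2\sum b_i=u\sum(1-2\gamma_i)/(1-q_iu)$. Expanding this expression and writing $Y_0=\sum q_i\gamma_i$, we obtain
$$\hat\Delta=d\hat u-r\omega_r\hat u^2+\hat u^2\{Y_0-(1+\zeta)Y\}+O(r\hat u^3+\hat u^2). \tag{13}$$

We next localize Stein's identity. By Cauchy–Schwarz, $\sqrt{TS}\ge S+\sum\gamma_i\eta_i\xi_i$, and the last sum is normal with variance at most $S$. Also $ET\le S+r$. For $B>8K_0$, it follows that
$$\Pr(T\le S/4)\le e^{-S/8},\qquad \Pr(S/4<T\le4S)\ge1/4. \tag{14}$$

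Let $\chi\in[0,1]$ be a fixed smooth function of $T/S$, equal to $0$ on $[0,1/8]$ and to $1$ on $[1/4,\infty)$. Stein's identity applies to $\chi g$ and gives
$$\Delta=E[\chi\hat\Delta]-2E[g^\top\nabla\chi]+E[(1-\chi)(\|g\|^2-2\xi^\top g)].$$
The last two integrands vanish unless $T\le S/4$. On that event, $\|g\|^2\le L(\hat u)\le L(1/4)\le KS$ and $\|\nabla\chi\|\le K$. By (14) and Cauchy–Schwarz, they contribute $O(Se^{-S/16})$. With $t=r/S$, we conclude that
$$\Delta=E[\chi\hat\Delta]+O(t^2). \tag{15}$$
By (12) and (14), $\hat u\le16t$ wherever $\chi>0$, and $E[\chi\hat u^2]\ge ct^2$.

Now $(1+\zeta)Y\ge Y_1:=\sum q_i\gamma_iz_i^2$. Completing the square in the terms that involve $\eta$ gives
$$Y_1-Y_0\ge\sum q_i\gamma_i(\xi_i^2-1)-Z^2$$
for a standard normal variable $Z$. Hence $E(Y_0-Y_1)_+\le\sqrt{2r}+1$. Combining these bounds with (13) and (15),
$$\Delta\le E\big[\chi\{d\hat u-r(\omega_r-K/B-K/\sqrt r)\hat u^2\}\big]. \tag{16}$$

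Suppose first that $\bar\gamma>1/2$. Then $d\le-cr$ eventually, while $\hat u\le16/B$. So the right side of (16) is negative for large $B$ and $r$.

Suppose next that $\bar\gamma=1/2$, and fix $\omega'\in(0,\omega)$. For large $B$ and $r$, the expression in braces is at most $d\hat u-r\omega'\hat u^2$. This is negative when $d\le0$, and it is at most $d^2/(4\omega'r)$ when $d>0$. Together with Step 1, this proves sufficiency in Part (i), the upper bound in Part (ii), and Part (iii) for REML.

*Step 3: the lower bound.* Suppose that $d>0$ along the sequence. Then $\bar\gamma=1/2$ and $d=o(r)$. Take $\eta=(0,\dots,0,\sqrt S)^\top$ with $t=r/S=d/(2\omega r)\to0$.

Then $T/S\to1$ in probability. By (12), $\chi\hat u/t$ and $\chi\hat u^2/t^2$ are bounded and tend to $1$ in probability. Since $q_r=0$, we have $Y_1=\sum q_i\gamma_i\xi_i^2$. Also $(1+\zeta)Y=Y_1\{1+O(t+1/r)\}$ wherever $\chi>0$. Hence $E[\chi|Y_0-(1+\zeta)Y|]=o(r)$. By (13) and (15),
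$$\Delta=dt-\omega rt^2+o(rt^2)=\{1+o(1)\}\,d^2/(4\omega r).$$
This completes Part (ii). Applied to the subsequence on which $d>0$, it also proves necessity in Part (i).

*Step 4: hierarchical Bayes, $\bar\gamma>1/2$ and $S>Br$.* Here Stein's identity applies globally, and $\Delta=E[\hat\Delta(\Pi)]$ with
$$\hat\Delta(\Pi)=\sum z_i^2\{E_\Pi[b_i^2]+\mathrm{Var}_\Pi(b_i)\}-2\sum E_\Pi[b_i].$$
Fix $u_1\in(0,1/4)$ with $2\bar\gamma(1-u_1)>1$, and let $\Pi_1$ be $\Pi$ conditioned on $(0,u_1]$.

Using (10) on $(u_1,1]$ and on $[u_1/4,u_1/2]$, we get $\Pi(u>u_1)\le e^{Kr-cT}$. Moreover, $\|z\|^2\le T/\gamma_1\le Te^{Kr}$. Hence, for some constant $K_1$,
$$|\hat\Delta(\Pi)-\hat\Delta(\Pi_1)|\le e^{-cT/2}\quad\text{when }T>K_1r.$$

The density of $\Pi_1$ is proportional to $e^{-V}$, where $V=L/2+2\log u$. By (11), $V''\ge r/(4u^2)$ for large $r$. The Brascamp–Lieb inequality [2] states that $\mathrm{Var}(F)\le E[(F')^2/V'']$ for such a strictly log-concave density on an interval. Since $ub_i'\le4b_i/3$, it gives $\mathrm{Var}_{\Pi_1}(b_i)\le(8/r)E_{\Pi_1}[b_i^2]$.

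Next, $E_{\Pi_1}[u^2L']$ is a positive multiple of $\int_0^{u_1}L'e^{-L/2}du=-2e^{-L(u_1)/2}<0$. Therefore
$$E_{\Pi_1}\sum b_i^2z_i^2\le E_{\Pi_1}[u^2Q']\le E_{\Pi_1}[uW]\le\frac{r\,E_{\Pi_1}[u]}{1-u_1}.$$
As $\sum b_i\ge\kappa u$, we obtain
$$\hat\Delta(\Pi_1)\le\Big(\frac{r+8}{1-u_1}-2\kappa\Big)E_{\Pi_1}[u]\le-cr\,E_{\Pi_1}[u].$$

For $T>K_1r$ and large $r$, we have $2uV'\le2uT-r+4<0$ on $(0,1/T]$. The density increases on that interval, so $E_{\Pi_1}[u]\ge1/(2T)$. Thus $\hat\Delta(\Pi)\le-1/T$ when $T>K_1r$ and $r$ is large.

For every $z$, $\hat\Delta(\Pi)\le2Te^{Kr}$. If $B>4K_1$, (14) now gives
$$\Delta\le-\frac1{16S}+Se^{Kr-S/8},$$
which is negative for large $B$. Step 1 completes Part (iii). $\square$

**Proof of Proposition 5.** The positive eigenvalues of $C$ are those of the Toeplitz matrix of order $r=m-k$ with symbol $\{2\sin(x/2)\}^{2k}$. By Szegő's theorems [8], their empirical distribution converges to the law of the symbol, the largest converges to $4^k$, and their mean logarithm converges to that of the symbol. Hence (A1) holds, and it remains to evaluate $\mu(\rho)$.

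Expanding (1) gives $\psi_\rho(u)=(1-u)\sum_{j\ge0}a_ju^j$, where $a_j=(j+1)\int(1-\gamma)^jd\rho$. For $k=1$, $\rho$ is the arcsine law and $a_j=(j+1)\binom{2j}j4^{-j}$, which is nondecreasing in $j$.

For general $k$, the density of $\rho$ relative to the arcsine law is proportional to $(\sum_{l=0}^{k-1}\gamma^{-l/k})^{1/2}$, which is nonincreasing in $\gamma$. The coefficient $a_j$ is its value for $k=1$ multiplied by the mean of this density under $\mathrm{Beta}(1/2,j+1/2)$. That mean is nondecreasing in $j$, and hence so is $a_j$.

It follows that $\psi_\rho$ is nondecreasing, and so is
$$h_\rho(u)=\inf_{0<a<1}\frac1{1-a}\int_a^1\psi_\rho(ut)\,\frac{dt}t .$$
Thus $\mu(\rho)=h_\rho(1)=\mathcal R_k$.

For the closed forms, put $x=(1-v)/v$ and $F(x)=\int\log(1+x/\gamma)\,d\rho$. Then $\phi_\rho(v)=F(x)-xF'(x)$ and $1-v=x/(1+x)$. We use the classical integral $E\log(1+\sinh^2s/\sin^2U)=2s$.

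For $k=1$, it gives $F=2t$ at $x=\sinh^2t$. For $k=2$, write $1+x/\sin^4U=|1+\mathrm i\sqrt x/\sin^2U|^2$ and continue the integral analytically. This gives $F=2t$ at $x=\frac14\sinh^2t\tanh^2t$. Substitution yields the two formulas. $\square$

**Proof of Proposition 6.** We first verify (A1) for equal $D_i$. Let $x$ be uniform on $[0,2\pi)^n$. For fixed $j$, (B2) implies that all but $o(m)$ diagonal entries of $C^j$ equal $Ef(x)^j$. Extending vectors by zero shows that the eigenvalues of $C$ are at most $\max f$. Hence the largest eigenvalue tends to $\max f$, and $\rho_r$ converges to the law of $\alpha f(x)/(2\bar w)$.

To control the small eigenvalues, take a walk with $2m-1$ vertices that traverses each edge of a spanning tree of $\mathcal V$ twice. Listing the values of $\theta$ along this walk does not decrease the norm. The sum of squared successive differences is at most $2\theta^\top C\theta/w_{\min}$, where $w_{\min}$ is the least positive weight. By the min–max principle, the $j$th smallest positive eigenvalue of $C$ is at least
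$$2w_{\min}\sin^2\frac{\pi j}{2(2m-1)}\ge\frac{w_{\min}j^2}{2m^2}.$$
Thus $\int\gamma^{-1/4}d\rho_r$ is bounded, and (A1) follows.

The same conclusions hold for $C_X$ by interlacing. Indeed, $C-C_X$ is non-negative definite of rank $p$, and $C_X$ has exactly $p$ more zero eigenvalues than $C$.

For unequal $D_i$, each $\gamma_i$ is at least $\min D_i/\max D_i$ times its value for equal variances. Put $\alpha'=\alpha/\limsup(\max D_i/\min D_i)$. Every subsequence then has a further subsequence satisfying (A1), with $\rho$ stochastically at least as large as the law of $\alpha'f(x)/(2\bar w)$. In particular $\bar\gamma\ge\alpha'/2$. It suffices to argue along such subsequences.

We next verify (A2) when $\alpha'\ge1$. For independent uniform angles $U,U'$, let $Z=(\cos U+\cos U')/2$, which has the law of $\cos U\cos U'$. Let $\psi_0$ be the function (1) for the law of $\gamma_0=(1-Z)/2$. With $s=u/(2-u)$,
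$$\psi_0(u)=(1-s^2)E(1-sZ)^{-2}=(1-s^2)\sum_{j\ge0}a_js^{2j},\qquad a_j=(2j+1)\binom{2j}j^216^{-j}.$$
Here $a_0=1$ and $a_j/a_{j-1}=1-1/(4j^2)$. Therefore $\psi_0(u)\le1-s^2/4\le1-u^2/16$.

Divide a circle of length $\bar w$ into arcs of lengths $w(e)$, placing collinear vectors next to each other. Let $e,e'$ be the labels of a uniform point and of its antipode. Each has law $w/\bar w$, and by (B1) they are almost surely linearly independent. Given $e$ and $e'$, the angles $e^\top x$ and $e'^\top x$ are then independent and uniform modulo $2\pi$.

Hence $f(x)/(2\bar w)$ is an average of variables distributed as $\gamma_0$. The integrand in (1) is decreasing and convex in $\gamma$, so
$$\psi_\rho(u)\le E\frac{1-u}{(1-u+\alpha'u\gamma_0)^2}=\frac{\psi_0(u')}{1+(\alpha'-1)u}\le1-\frac{u^2}{16},$$
where $u'=\alpha'u/\{1+(\alpha'-1)u\}\ge u$. This proves (A2).

We always have $\alpha\ge1$. Equality requires an $x$ with $\cos e^\top x=-1$ for every $e$ in the support of $w$. This is impossible if an odd number of such vectors sum to zero. Under the assumptions of Part (i), therefore, $\bar\gamma>1/2$, and Proposition 4(iii) applies.

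In Part (ii) the graph is bipartite. The $\pm1$ vector of a bipartition shows that the largest eigenvalue $c_{\max}$ of $C$ is at least $2\operatorname{tr}(C)/m$. Hence $\kappa\le m/2$, and $d\ge3$ because $r=m-1$. Proposition 4(ii) applies.

For Part (iii), take unit weights. Then $\rho$ is the law of $\gamma_0$, so $\omega=1/16$. Also $\operatorname{tr}C=4m-P$ and $4\sqrt m\le P=o(m)$. We claim that $c_{\max}=8-o(P/m)$.

For fixed $a>2$, let $F_0(i)=\{1-\log(1+\|i\|_\infty)/\log a\}_+$. The sum of its squared differences over the edges of $\mathbb Z^2$ is at most $K/\log a$. On $\mathcal V$, put $F(i)=1-\max_jF_0(i-j)$, where $j$ runs over the at most $P$ boundary sites.

The function $F$ vanishes on the boundary and equals $1$ at all but $Ka^2P$ sites. Its sum of squared differences is at most $KP/\log a$. Let $\tilde F$ be $F$ multiplied by the chessboard signs. Since $F$ is supported on sites of degree four,
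$$\tilde F^\top C\tilde F=8\|F\|^2-F^\top CF .$$
Hence $0\le8-c_{\max}\le KP/\{(m-Ka^2P)\log a\}$ for large $m$. As $a$ is arbitrary, the claim follows.

Consequently $d=m+3-2(4m-P)/c_{\max}=\{1+o(1)\}P/4$, and Proposition 4(ii) gives the result. $\square$

**Proof of Proposition 7.** The numbers $1/\lambda_i$ are the eigenvalues of a compression of $\mathrm{diag}(D_i)$ to a subspace of codimension $p$. Put $a=D_-/D_+$. By interlacing, (A1) holds with $\rho$ stochastically at least as large as the uniform law on $[a,1]$. Thus $\bar\gamma\ge(1+a)/2>1/2$, and
$$\psi_\rho(u)\le\frac1{1-a}\int_a^1\frac{(1-u)\,d\gamma}{(1-u+\gamma u)^2}=\frac{1-u}{1-u+au}\le1-au .$$
So (A2) holds, and Proposition 4(iii) applies. $\square$

## References

[1] J. Besag, P. Green, D. Higdon, K. Mengersen, Bayesian computation and stochastic systems, Statist. Sci. 10 (1995) 3–66.

[2] H.J. Brascamp, E.H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal. 22 (1976) 366–389.

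[3] Y. Cao, Y. Golubev, On oracle inequalities related to smoothing splines, Math. Methods Statist. 15 (2006) 398–414.

[4] G.S. Datta, P. Lahiri, A unified measure of uncertainty of estimated best linear unbiased predictors in small area estimation problems, Statist. Sinica 10 (2000) 613–627.

[5] B. Efron, Selection criteria for scatterplot smoothers, Ann. Statist. 29 (2001) 470–504.

[6] B. Efron, C. Morris, Stein's estimation rule and its competitors: an empirical Bayes approach, J. Amer. Statist. Assoc. 68 (1973) 117–130.

[7] R.E. Fay, R.A. Herriot, Estimates of income for small places: an application of James–Stein procedures to census data, J. Amer. Statist. Assoc. 74 (1979) 269–277.

[8] U. Grenander, G. Szegő, Toeplitz Forms and Their Applications, University of California Press, Berkeley, 1958.

[9] W. James, C. Stein, Estimation with quadratic loss, Proc. Fourth Berkeley Symp. Math. Statist. Probab. 1 (1961) 361–379.

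[10] Y. Ju, B. Wahlberg, H. Hjalmarsson, Excess mean squared error of empirical Bayes estimators, arXiv:2503.11863 (2025).

[11] A. Kneip, Ordered linear smoothers, Ann. Statist. 22 (1994) 835–866.

[12] R. Nakada, T. Kubokawa, M. Ghosh, S. Karmakar, Shrinkage estimation with singular priors and an application to small area estimation, J. Multivariate Anal. 183 (2021) 104726.

[13] N. Shinozaki, Y.T. Chang, Minimaxity of empirical Bayes estimators of the means of independent normal variables with unequal variances, Comm. Statist. Theory Methods 22 (1993) 2147–2169.

[14] S. Sniekers, A. van der Vaart, Adaptive Bayesian credible sets in regression with a Gaussian process prior, Electron. J. Stat. 9 (2015) 2475–2527.

[15] C. Stein, Inadmissibility of the usual estimator for the mean of a multivariate normal distribution, Proc. Third Berkeley Symp. Math. Statist. Probab. 1 (1956) 197–206.

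[16] C. Stein, Estimation of the mean of a multivariate normal distribution, Ann. Statist. 9 (1981) 1135–1151.

[17] Z. Tan, Improved minimax estimation of a multivariate normal mean under heteroscedasticity, Bernoulli 21 (2015) 574–603.

[18] G. Wahba, A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem, Ann. Statist. 13 (1985) 1378–1402.

[19] T. Yanagimoto, M. Yanagimoto, The use of marginal likelihood for a diagnostic test for the goodness of fit of the simple linear regression model, Technometrics 29 (1987) 95–101.
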